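\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sch}{\mathscr{S}}

\begin{document}

\title{Single-Copy Saturability of the Multiparameter Quantum Cram\'er-Rao Bound Is Undecidable for Gaussian States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Gaussian state of finitely many bosonic modes, the symmetric logarithmic derivatives (SLDs) and the quantum Cram\'er-Rao bound (QCRB) are given by finite matrices. This paper shows that, nevertheless, no algorithm can decide whether some single-copy measurement saturates the bound. The result holds for a fixed, large number of modes and parameters. It concerns states with both thermal and pure normal modes, and arbitrary measurements are allowed. For every recursively enumerable set $\mathsf A$ we construct Gaussian models indexed by an integer coupling constant $k$. If $k\notin\mathsf A$, the QCRB is attained exactly at every parameter value. If $k\in\mathsf A$, it cannot even be approached at the origin of the parameter set. All these models satisfy partial commutativity everywhere, and two copies always suffice to attain their QCRB. It follows that no finite system of polynomial equations and inequalities in the mean, the covariance matrix and their derivatives characterizes saturability. We also show, for any model with square-summable SLDs on a separable Hilbert space, that the QCRB can be approached if and only if a sequence of finite separability tests is passed. For Gaussian models with algebraic data, the failure of this property is therefore exactly as hard to decide as the halting problem.
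\end{abstract}

\section{Introduction}

The quantum Cram\'er-Rao bound (QCRB) limits the mean square error with which the parameters of a quantum state can be estimated. With one parameter, measuring the symmetric logarithmic derivative (SLD) attains it. With several parameters the SLDs need not commute, and the bound may be out of reach. Joint measurements on many copies of a state are difficult to perform, so one would like to read off from a model whether a measurement on a single copy saturates the QCRB. This is one of the five problems listed in \cite{HRZ22}.

Simple answers are known for pure states \cite{Matsumoto02} and for states of full rank \cite{SYH20}. For intermediate ranks, partial commutativity of the SLDs is necessary \cite{Yang19}. Nurdin \cite{Nurdin24} analyzed this case through the blocks of the SLDs relative to the support and null space of the state, and formulated conditions involving commutators of the blocks and a system of partial differential equations. That work is finite-dimensional. It anticipates an extension to continuous variables, and to Gaussian systems in particular.

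There are good reasons to hope for a finite criterion in the Gaussian case. The SLDs are quadratic in the quadratures. The quantum Fisher information and the condition for saturation with infinitely many copies have closed forms \cite{Monras13,Nichols18,Safranek19}, and the Holevo bound is a finite semidefinite program \cite{CGA25}. Conlon et al.\ \cite{Conlon26} recently proved that single-copy saturability of finite-dimensional models is NP-hard. This constrains the cost of a criterion as the model grows, but leaves open a finite criterion for each fixed number of modes and parameters.

This paper shows that there is no such criterion for Gaussian states in general. For certain fixed numbers of modes and parameters, single-copy saturability is undecidable (Theorem \ref{thm:main} and Corollary \ref{cor:main}). It does not matter whether the bound must be attained or only approached. Nor does it matter whether saturation is required at one parameter value or at all of them. The hardness of the latter version was raised as a question in \cite{Conlon26}. The models used have vanishing support blocks of the SLDs and satisfy partial commutativity at every point.

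Two further results delimit the undecidability. Theorem \ref{thm:criterion} gives an infinite sequence of conditions that is necessary and sufficient for approaching the QCRB whenever the SLDs are square-summable. Proposition \ref{prop:uncoupled} shows that partial commutativity is sufficient for Gaussian models whose SLDs do not couple thermal modes to pure modes.

Section \ref{sec:prelim} sets up the estimation problem in infinite dimension. Section \ref{sec:existing} describes related work and states the results from logic that are used. Section \ref{sec:main} contains the theorems, their proofs and an example, and Section \ref{sec:conclu} concludes.

\vspace{0.3cm}
\noindent\textbf{Notation.} $\N=\{0,1,2,\ldots\}$ and $\partial_j=\partial/\partial\theta_j$. Inner products are linear in the second argument, and $\|\cdot\|_2$ is the Hilbert-Schmidt norm. Self-adjoint operators \emph{commute strongly} if their spectral projections commute. A mode with annihilation operator $c$ has quadratures $\hat q=c+c^\dag$ and $\hat p=i(c^\dag-c)$ and number operator $\hat N=c^\dag c$, so that
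\[
[\hat q,\hat p]=2i,\qquad \hat q^2+\hat p^2=4\hat N+2 .
\]

\section{Preliminaries}
\label{sec:prelim}

Let $\mathcal H$ be a separable Hilbert space, let $\Theta\subseteq\R^p$ be open, and let $\theta\mapsto\rho_\theta$ be a family of density operators that is differentiable in trace norm. Fix $\theta$ and write
\[
\rho_\theta=\sum_a\lambda_a|\psi_a\rangle\langle\psi_a|,\qquad \lambda_a>0,
\]
with orthonormal $\psi_a$. Let $\mathcal D_N$ be the span of the $\psi_a$ with $a\le N$, let $P_N$ be the projection onto it, and put $\mathcal D=\bigcup_N\mathcal D_N$.

We assume throughout that the model has \emph{square-summable SLDs}. These are linear maps $L_1,\ldots,L_p:\mathcal D\to\mathcal H$, symmetric on $\mathcal D$, with the following property. Setting $L_0=I$, the operators $Y_j=\sum_a\sqrt{\lambda_a}\,L_j|\psi_a\rangle\langle\psi_a|$ are Hilbert-Schmidt and
\[
\partial_j\rho_\theta=\tfrac12\big(Y_jY_0^\dag+Y_0Y_j^\dag\big),\qquad j=1,\ldots,p.
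\]
The quantum Fisher information matrix is $F_{jl}=\Re\,\tr(Y_j^\dag Y_l)$. As in \cite{Nurdin24}, $L_{j,++}$ denotes the compression of $L_j$ to the support of $\rho_\theta$. \emph{Partial commutativity} means that
\begin{equation}
\langle L_jv,L_lw\rangle=\langle L_lv,L_jw\rangle\qquad\text{for all }v,w\in\mathcal D\text{ and all }j,l. \label{eq:pcc}
\end{equation}

Let $E$ be a positive operator-valued measure (POVM) on an arbitrary measurable space, and let $\mu=\tr(\rho_\theta E(\cdot))$. The signed measure $\tr(\partial_j\rho_\theta E(\cdot))=\Re\,\tr(Y_0^\dag E(\cdot)Y_j)$ has a density $s_j$ with respect to $\mu$. The classical Fisher information matrix is $F_{\mathrm c,jl}=\int s_js_l\,d\mu$.

Write $E=U^\dag\Pi U$ with $U$ an isometry and $\Pi$ projection-valued, and put $g(\Pi)=\int g\,d\Pi$. For every real $g\in L^2(\mu)$,
\begin{equation}
\|g(\Pi)UY_0-UY_j\|_2^2=\int(g-s_j)^2d\mu+F_{jj}-F_{\mathrm c,jj}. \label{eq:regret}
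\end{equation}
Indeed, for bounded $g$ the left side equals $\int(g^2-2gs_j)\,d\mu+F_{jj}$. Taking for $g$ the truncations of $s_j$ shows that $s_j\in L^2(\mu)$, and \eqref{eq:regret} follows by continuity. This relation between lost information and measurement error is well known; see, e.g., \cite{LuWang21}. Applied to real linear combinations of the SLDs, it gives $F_{\mathrm c}\le F$.

\begin{definition}
The QCRB is {\em exactly saturable} at $\theta$ if $F_{\mathrm c}=F$ for some POVM. It is {\em weakly saturable} at $\theta$ if $\inf_E\tr(F-F_{\mathrm c})=0$.
\end{definition}

Suppose that $F>0$. If $F_{\mathrm c}=F$, then $\theta+F^{-1}s$ is a locally unbiased estimator with covariance $F^{-1}$. In general, the covariance $\Sigma$ of a locally unbiased estimator obeys
\[
\Sigma-F^{-1}\ge F_{\mathrm c}^{-1}-F^{-1}\ge F^{-1}(F-F_{\mathrm c})F^{-1}.
\]
Hence, without weak saturability, $\tr(\Sigma-F^{-1})$ is bounded away from zero. As usual in local estimation, the POVM may depend on $\theta$.

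A Gaussian unitary brings any Gaussian state of finitely many modes to the normal form $\tau\otimes|0\rangle\langle0|$. Here $\tau$ is a product of thermal states with positive mean photon numbers, and $|0\rangle$ is the vacuum of the remaining modes. The SLDs can be taken to be Hermitian polynomials of degree at most two in the quadratures \cite{Monras13,Nichols18,Safranek19}. An instance of our decision problem is the finite list of the mean photon numbers and the SLD coefficients in this normal form, given as algebraic numbers. We write $\mathcal H_{\mathrm{th}}$ for the Hilbert space of the thermal modes and $\Sch\subset\mathcal H_{\mathrm{th}}$ for its Schwartz space, and take the $\psi_a$ to be the number states.

\section{Overview of existing results}
\label{sec:existing}

In finite dimension, exact saturability is equivalent to the existence of commuting SLDs on an enlarged space \cite[Appendix B.1]{SYH20}. Partial commutativity is necessary \cite{Yang19} but not sufficient \cite{YIP26}. Hayashi and Ouyang \cite{HO23} expressed the best single-copy error as a conic program over a cone of separable matrices. The closest result to ours is that of Conlon et al.\ \cite{Conlon26}. They obtain NP-hardness by encoding a separability problem in the blocks of the SLDs that map the support into the null space. We use the same blocks, and Theorem \ref{thm:criterion} carries the link with separability to unbounded SLDs.

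Diophantine equations have been used to prove undecidability for bosonic systems with non-Gaussian interactions. An example is the ground energy problem for Hamiltonians of degree eight \cite{CJMM24}. There one can substitute number operators into a polynomial. That is not possible here, because the blocks just mentioned have degree at most one in the thermal quadratures.

Two ideas are borrowed from entanglement theory. The matrix in Lemma \ref{lem:core} is a variant of the states of Huber, Lami, Lancien and M\"uller-Hermes \cite{HLLM18}, which have positive partial transpose and high Schmidt number. We use it in the same way as they do, together with the Schmidt number witness of \cite{TH00}. One step of Lemma \ref{lem:integer} is an analogue for unbounded operators of the separability of $2\times N$ states that are invariant under transposition of the qubit \cite{KCKL00}. Everything needed from these sources is proved below.

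We use two results from logic. The first is the negative solution of Hilbert's tenth problem, in Matiyasevich's form with nine unknowns.

\begin{theorem}[\cite{Matiyasevich93,Jones82}]
\label{thm:mrdp}
For every recursively enumerable set $\mathsf A\subseteq\N$ there is a polynomial $f\in\mathbb Z[t_0,\ldots,t_m]$, with $m=9$, such that
\begin{equation}
\mathsf A=\{k\in\N:\ f(k,n_1,\ldots,n_m)=0\text{ for some }n_1,\ldots,n_m\in\N\}. \label{eq:dioph}
\end{equation}
\end{theorem}

The second is Tarski's theorem \cite{Tarski51}. First-order statements about the ordered field $\R$ with algebraic coefficients are decidable. Moreover, every set defined by a first-order formula is semialgebraic, that is, a finite Boolean combination of sets given by polynomial equations and inequalities.

\section{Main results and discussion}
\label{sec:main}

We first express saturability in terms of the quadratic form
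\[
G(u_0,\ldots,u_p)=\Big\|\sum_{j=0}^pL_ju_j\Big\|^2,\qquad u_j\in\mathcal D .
\]

\begin{lemma}
\label{lem:dilation}
Let $X_0,\ldots,X_p$ be strongly commuting self-adjoint operators on a Hilbert space $\mathcal K$. Let $T$ map $\mathcal D$ linearly into their common domain, and suppose that $G(u)=\|\sum_jX_jTu_j\|^2$. Extend $(X_0,\ldots,X_p)$ to $\mathcal K\oplus\mathcal H$ by $(I,0,\ldots,0)$. Then there is an isometry $U:\mathcal H\to\mathcal K\oplus\mathcal H$ such that $UL_jv=X_jTv$ for all $v\in\mathcal D$ and $j=0,\ldots,p$. If $X_0=I$, the QCRB is exactly saturable.
\end{lemma}

\begin{proof}
The map $\sum_jL_ju_j\mapsto\sum_jX_jTu_j$ is well defined and isometric. Extend it by continuity, and send the orthogonal complement of its domain into the summand $\mathcal H$. If $X_0=I$, then $Uv=Tv$ on $\mathcal D$, so $X_jUY_0=UY_j$. With $\Pi$ the joint spectral measure of the $X_j$, \eqref{eq:regret} gives $\tr(F-F_{\mathrm c})=0$.
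\end{proof}

Say that $G$ is \emph{separable} on a finite-dimensional subspace $\mathcal W$ if there are finitely many $w_\omega\in\mathcal W$ and \emph{real} vectors $x_\omega\in\R^{p+1}$ such that
\begin{equation}
G(u)=\sum_\omega\Big|\Big\langle w_\omega,\sum_{j=0}^px_{\omega j}u_j\Big\rangle\Big|^2\qquad\text{for all }u\in\mathcal W^{p+1}. \label{eq:sep}
\end{equation}
The separable forms are the convex cone generated by a compact set of forms of unit trace, so they are a closed set. By Carath\'eodory's theorem, $(p+1)^2(\dim\mathcal W)^2$ terms suffice in \eqref{eq:sep}.

\begin{theorem}
\label{thm:criterion}
For a model with square-summable SLDs, the QCRB is weakly saturable if and only if $G$ is separable on $\mathcal D_N$ for every $N$.
\end{theorem}

\begin{proof}
For a POVM $E$, put $s_0=1$ and $G_E(u)=\|\sum_js_j(\Pi)Uu_j\|^2$. Approximate the $s_j$ in $L^2(\mu)$ by real simple functions. This exhibits $G_E$ on $\mathcal D_N$ as a limit of finite sums $\sum_B\langle v_B,E(B)v_B\rangle$, where each $v_B$ is a real linear combination of the $u_j$. Diagonalizing $P_NE(B)P_N$ shows that $G_E$ is separable on $\mathcal D_N$. By \eqref{eq:regret},
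\[
\|s_j(\Pi)U\psi_a-UL_j\psi_a\|^2\le\lambda_a^{-1}\tr(F-F_{\mathrm c}).
\]
Thus weak saturability makes $G$ a limit of separable forms on each $\mathcal D_N$.

Conversely, take a decomposition \eqref{eq:sep} on each $\mathcal D_N$, with the $x_\omega$ on the unit sphere $\mathbb S^p$. For $a,b\le N$ the measures $\nu^N_{ab}=\sum_\omega\langle\psi_a,w_\omega\rangle\langle w_\omega,\psi_b\rangle\delta_{x_\omega}$ satisfy
\[
\int x_jx_l\,d\nu^N_{ab}=\langle L_j\psi_a,L_l\psi_b\rangle .
\]
The mass of $\nu_{aa}^N$ is $\sum_j\|L_j\psi_a\|^2$. By the Cauchy-Schwarz inequality, the total variation of each $\nu^N_{ab}$ is therefore bounded in $N$. Along a subsequence, all of them have weak limits $\nu_{ab}$.

The formula $\langle g\otimes\psi_a,g'\otimes\psi_b\rangle=\int\bar gg'\,d\nu_{ab}$ defines a positive semidefinite inner product on $C(\mathbb S^p)\otimes\mathcal D$. Let $\mathcal K$ be the associated Hilbert space, let $X_j$ be multiplication by $x_j$, and put $Tv=1\otimes v$. The $X_j$ are commuting self-adjoint contractions, and Lemma \ref{lem:dilation} gives an isometry $U$ with $UL_jv=X_jTv$.

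Let $\Pi$ be the joint spectral measure of the $X_j$, and let $\Pi_0$ project onto $\ker X_0$. Then $\Pi_0UY_0=0$. The outcomes with $x_0=0$ thus play the role of the null POVM operators of \cite{Yang19,Nurdin24}. A small rotation makes their information accessible. Let $C=\Pi_0TP_NU^\dag$, an operator of finite rank, and for $\epsilon,\sigma>0$ put
\[
U_\sigma=e^{\sigma(C-C^\dag)}U,\qquad
g_j(x)=\frac{x_j}{x_0}\,1_{\{|x_0|>\epsilon\}}+\frac{x_j}{\sigma}\,1_{\{x_0=0\}} .
\]
We have $C^\dag UY_0=0$ and $X_jCUY_0=\Pi_0UY_jP_N$. Hence, as $\sigma\to0$,
\[
g_j(\Pi)U_\sigma Y_0-U_\sigma Y_j\ \longrightarrow\ \Pi(\{|x_0|>\epsilon\})UY_j+\Pi_0UY_jP_N-UY_j
\]
in Hilbert-Schmidt norm. The right side tends to zero as $\epsilon\to0$ and $N\to\infty$. By \eqref{eq:regret}, the POVMs $U_\sigma^\dag\Pi U_\sigma$ make $\tr(F-F_{\mathrm c})$ arbitrarily small.
\end{proof}

For a Gaussian model, $G$ is defined on $\Sch^{p+1}$, and $P_Nv\to v$ in $\Sch$ for every $v\in\Sch$. So weak saturability implies that $G$ is separable on every finite-dimensional subspace of $\Sch$.

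Our models have the form
\begin{equation}
\rho_\theta=V_\theta\,\tau\,V_\theta^\dag,\qquad V_\theta^\dag\partial_jV_\theta=0\quad(j=1,\ldots,p). \label{eq:flat}
\end{equation}
The isometry $V_\theta$ appends vacuum modes and then applies a Gaussian unitary that depends smoothly on $\theta$. This is the Gaussian version of the last example in the corrigendum to \cite{Nurdin24}. Here $L_jV_\theta v=2\partial_jV_\theta v$ and $L_{j,++}=0$. The SLDs are square-summable because $\tau$ has finite moments of all orders. Identifying the support with $\mathcal H_{\mathrm{th}}$ through $V_\theta$, we get
\begin{equation}
G(u_0,u)=\|u_0\|^2+h_\theta(u),\qquad h_\theta(u)=4\Big\|\sum_{j=1}^p\partial_jV_\theta\,u_j\Big\|^2 . \label{eq:h}
\end{equation}
If $V_\theta$ is a tensor product of isometries that each satisfy \eqref{eq:flat}, the cross terms vanish, and $h_\theta$ is the sum of the forms of the factors.

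\begin{definition}
A quadratic form $h$ on $\Sch^p$ is {\em realizable} if $h(u)=\|\sum_{j=1}^pX_jTu_j\|^2$, where the $X_j$ are strongly commuting self-adjoint operators on some Hilbert space and $T$ is a {\em bounded} operator that maps $\Sch$ into their common domain.
\end{definition}

\begin{lemma}
\label{lem:realizable}
\begin{enumerate}
\item[a)] Realizability is preserved by sums, positive multiples and real linear substitutions of the arguments.
\item[b)] Let $J$ be an isometry from $\mathcal H_{\mathrm{th}}$ into an $L^2$ space of vector-valued functions. Let $\Phi(\omega)$ be a measurable family of real positive semidefinite matrices such that $\int\tr\,\Phi(\omega)\,\|Jv(\omega)\|^2d\omega<\infty$ for $v\in\Sch$. Then the form $\int\sum_{j,l}\Phi_{jl}(\omega)\langle Ju_j(\omega),Ju_l(\omega)\rangle\,d\omega$ is realizable.
\item[c)] If $h_\theta$ in \eqref{eq:h} is realizable, the QCRB is exactly saturable at $\theta$.
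\end{enumerate}
\end{lemma}

\begin{proof}
For a), take direct sums and real linear combinations of the $X_j$. For b), take $T=J\oplus\cdots\oplus J$ with $p$ summands, and let $X_j$ multiply the $r$-th summand by $(\Phi^{1/2})_{rj}$. For c), rescale $T$ and the $X_j$ so that $\|T\|\le1$, and put
\[
T'v=\tfrac1{\sqrt2}Tv\oplus\tfrac1{\sqrt2}Tv\oplus(I-T^\dag T)^{1/2}v,\qquad X_j'=X_j\oplus(-X_j)\oplus0 .
\]
The parallelogram law gives $\|T'u_0+\sum_jX_j'T'u_j\|^2=\|u_0\|^2+h_\theta(u)$. Now apply Lemma \ref{lem:dilation} with $X_0=I$.
\end{proof}

In particular, part b) covers every real positive semidefinite matrix whose entries are polynomially bounded functions of a commuting set of quadratures and number operators. We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $\mathsf A\subseteq\N$ be recursively enumerable. There are an integer $p$, an open ball $\Theta\subset\R^p$ centered at $0$, and real-analytic families of Gaussian states $\{\rho^{(k)}_\theta\}_{\theta\in\Theta}$, $k\in\N$, on a common finite set of modes, with the following properties.
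\begin{enumerate}
\item[i)] For all $k$ and $\theta$, we have $F>0$ and $L_{j,++}=0$, and partial commutativity holds.
\item[ii)] In a fixed basis of modes, $\rho_0^{(k)}=\tau\otimes|0\rangle\langle0|$, where $\tau$ has $132$ modes, each with mean photon number one. The SLDs at $\theta=0$ are $L_j'+kL_j''$, where $L_j'$ and $L_j''$ are fixed polynomials of degree at most two in the quadratures, with rational coefficients.
\item[iii)] If $k\notin\mathsf A$, the QCRB is exactly saturable at every $\theta\in\Theta$.
\item[iv)] If $k\in\mathsf A$, the QCRB is not weakly saturable at any point of some neighborhood of $0$, which may depend on $k$.
\item[v)] For all $k$ and every $K\ge2$, the QCRB of $(\rho_\theta^{(k)})^{\otimes K}$ is exactly saturable at every $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

\begin{remark}
By i), Conditions 1 and 3 of \cite[Theorem 2]{Nurdin24} hold throughout $\Theta$. By \eqref{eq:flat}, the differential equations of that paper are solved by the identity. What remains is the constraint on the null POVM operators in its corrigendum, and this is where the undecidability lies.
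\end{remark}

The construction has two parts. A \emph{core} contributes to $h_\theta$ a form that is far from separable, but becomes realizable once a fixed multiple of the identity is added. Several \emph{detectors} supply this multiple of the identity when $f(k,\cdot)$ has no zero in $\N^m$, and fail to supply it otherwise.

\medskip
\noindent\textbf{The detector.} Take $m\ge1$ and $f$ satisfying \eqref{eq:dioph}. Put $d=\max(1,\deg f)$ and $\Lambda(t)=1+t_0^2+\cdots+t_m^2$. We use $m$ thermal \emph{register} modes with position quadratures $\hat t_1,\ldots,\hat t_m$, and set $\hat t_0=kI$. We also use $m$ thermal \emph{oscillator} modes with quadratures $\hat q_\alpha,\hat p_\alpha$.

The detector is a quadratic form whose arguments, called \emph{slots}, are vectors in $\Sch$:
\[
y_\beta\quad(\beta\in\N^{m+1},\ |\beta|\le3d),\qquad \xi_\alpha,\ \eta_\alpha,\ \zeta_\alpha\quad(\alpha=1,\ldots,m).
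\]
The slot with $\beta=0$ is written $y_0$. For a polynomial $\phi=\sum_\beta\phi_\beta t^\beta$ of degree at most $3d$, put $y[\phi]=\sum_\beta\phi_\beta y_\beta$, and abbreviate $z=y[\Lambda^d]$. With $e_\alpha$ the unit multi-indices, consider the \emph{rows}
\begin{equation}
y_{\beta+e_\alpha}-\hat t_\alpha y_\beta\quad(|\beta|<3d,\ 0\le\alpha\le m),\qquad y[f\Lambda^d], \label{eq:rows1}
\end{equation}
and, for $\alpha=1,\ldots,m$,
\begin{equation}
\xi_\alpha-\hat q_\alpha z,\qquad\zeta_\alpha-\hat q_\alpha\xi_\alpha,\qquad\eta_\alpha-\hat p_\alpha z,\qquad(4\hat t_\alpha+2)z-\zeta_\alpha-\hat p_\alpha\eta_\alpha . \label{eq:rows2}
\end{equation}
Let $h_{\mathrm{det}}$ be the sum of the squared norms of all the rows. Within one row, the coefficients of the slots are commuting Hermitian polynomials of degree at most one. The squared norm of each row is therefore realizable.

If all rows vanish, then $\hat N_\alpha z=\hat t_\alpha z$ and $f(\hat t)z=0$. The next two lemmas make this quantitative in a way that respects realizability.

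\begin{lemma}
\label{lem:integer}
For each $\alpha$, the sum of the squared norms of the four rows \eqref{eq:rows2} equals a realizable form plus $\|\Lambda(\hat t)^{-1/2}\,\mathrm{dist}(\hat t_\alpha,\N)\,z\|^2$.
\end{lemma}

\begin{proof}
Drop the index $\alpha$. For real $q$ and complex $z,\xi,\zeta$,
\[
|\xi-qz|^2+|\zeta-q\xi|^2=\frac{|\zeta-q^2z|^2+|(1+q^2)\xi-q(z+\zeta)|^2}{1+q^2}.
\]
Apply this to the first two rows in the spectral representation of $\hat q$. Apply it to the last two in the spectral representation of $(\hat p,\hat t)$, with $\eta$ and $(4\hat t+2)z-\zeta$ in place of $\xi$ and $\zeta$. In both cases the second term is realizable by Lemma \ref{lem:realizable}b). The two first terms add up to
\begin{equation}
\|w_1^{1/2}(\zeta-B_1z)\|^2+\|w_2^{1/2}(\zeta-B_2z)\|^2, \label{eq:binary}
\end{equation}
where
\[
w_1=(1+\hat q^2)^{-1},\quad B_1=\hat q^2,\qquad w_2=(1+\hat p^2)^{-1},\quad B_2=4\hat t+2-\hat p^2 .
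\]
These operators preserve $\Sch$, and $B_1-B_2=4(\hat N-\hat t)$ while $w_1^{-1}+w_2^{-1}=4(\hat N+1)$. So with $\varphi=(\hat N+1)^{-1}(\hat N-\hat t)z$ we can define $B:\Sch\to\Sch$ by
\[
Bz=B_1z-w_1^{-1}\varphi=B_2z+w_2^{-1}\varphi .
\]
Substitute this into \eqref{eq:binary}. The cross terms cancel, and with $T=(w_1+w_2)^{1/2}$ we obtain
\begin{equation}
\|T\zeta-TBz\|^2+4\big\langle z,(\hat N-\hat t)^2(\hat N+1)^{-1}z\big\rangle . \label{eq:schur}
\end{equation}

The operator $T$ is bounded, positive and injective, so $T\Sch$ is dense. Define $X$ on $T\Sch$ by $XTv=TBv$. Then
\[
\langle Tv',XTv\rangle=\langle v',(w_1B_1+w_2B_2)v\rangle .
\]
Since $w_1$ commutes with $B_1$ and $w_2$ with $B_2$, the operator $X$ is symmetric. Hence $X\oplus(-X)$ has equal deficiency indices and has a self-adjoint extension $\widetilde X$. The pair $(I,-\widetilde X)$ and the bounded map $v\mapsto Tv\oplus0$ realize the first term of \eqref{eq:schur}.

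For the second term, let $n\in\N$ and $t\in\R$, and put $r=|n-t|$ and $\delta=\mathrm{dist}(t,\N)$. Then $\delta\le\min(r,|t|)$. Since $r^2/(r+|t|+1)$ increases with $r$,
\[
\frac{4r^2}{n+1}\ge\frac{4r^2}{r+|t|+1}\ge\frac{4\delta^2}{2|t|+1}\ge\frac{\delta^2}{1+t^2}.
\]
As $\Lambda\ge1+t^2$, the second term of \eqref{eq:schur} exceeds the form in the statement by a nonnegative function of $\hat N$ and the register positions. This excess is realizable by Lemma \ref{lem:realizable}b).
\end{proof}

\begin{lemma}
\label{lem:arith}
Replace $\hat t$ by $t\in\R^{m+1}$ and the slots by complex numbers. Let $\mathcal E^2$ be the sum of the squared moduli of the rows \eqref{eq:rows1}, and let $\delta(t)$ be the Euclidean distance from $(t_1,\ldots,t_m)$ to $\N^m$. There is a constant $C_f>0$, depending only on $f$, such that
\begin{align}
|y_0|^2&\le C_f\big(\mathcal E^2+|z|^2\big)&&\text{for all }t, \label{eq:arith1}\\
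|y_0|^2&\le C_f\big(\mathcal E^2+\Lambda(t)^{-1}\delta(t)^2|z|^2\big)&&\text{if }t_0\in\N\setminus\mathsf A. \label{eq:arith2}
\end{align}
\end{lemma}

\begin{proof}
The symbol $\lesssim$ hides constants that depend only on $f$. Since $|t_\alpha|\le\Lambda^{1/2}$, telescoping gives
\[
|y_{\beta+\gamma}-t^\gamma y_\beta|\le|\gamma|\,\Lambda^{|\gamma|/2}\mathcal E\qquad(|\beta|+|\gamma|\le3d).
\]
Taking linear combinations, we get $|z-\Lambda^dy_0|\lesssim\Lambda^d\mathcal E$ and $|y[f\Lambda^d]-f(t)z|\lesssim\Lambda^{d/2}\mathcal E$. Also $|y[f\Lambda^d]|\le\mathcal E$. Hence
\begin{equation}
|y_0|\lesssim\Lambda^{-d}|z|+\mathcal E,\qquad|f(t)z|\lesssim\Lambda^{d/2}\mathcal E . \label{eq:two}
\end{equation}
The first inequality gives \eqref{eq:arith1}.

Let $t_0\in\N\setminus\mathsf A$, and let $n$ be a point of $\{t_0\}\times\N^m$ nearest to $t$. Then $|n-t|=\delta(t)\le|t|$, and $f(n)$ is a nonzero integer. By the mean value theorem,
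\[
1\le|f(n)|\lesssim|f(t)|+\Lambda^{(d-1)/2}\delta(t).
\]
Multiplying by $|z|$ and using \eqref{eq:two} gives $|z|\lesssim\Lambda^{d/2}\big(\mathcal E+\Lambda^{-1/2}\delta(t)|z|\big)$. Inserting this into the first inequality of \eqref{eq:two} proves \eqref{eq:arith2}.
\end{proof}

The difference of the two sides of \eqref{eq:arith2} is given by a real positive semidefinite matrix that is polynomially bounded in $t$. Since $\delta(t)^2=\sum_{\alpha\ge1}\mathrm{dist}(t_\alpha,\N)^2$, Lemmas \ref{lem:realizable}, \ref{lem:integer} and \ref{lem:arith} show that
\begin{equation}
k\notin\mathsf A\quad\Longrightarrow\quad h_{\mathrm{det}}-C_f^{-1}\|y_0\|^2\ \text{ is realizable.} \label{eq:surplus}
\end{equation}

\medskip
\noindent\textbf{The core.} Put $D=6m+3$ and $\mathcal I=\{0,1\}\times\{1,\ldots,D\}$. On $\C^n\otimes\C^n$, let $S_n$ be the swap and let $\Omega_n=\sum_{g,g'}|gg\rangle\langle g'g'|$. On $\C^{\mathcal I}\otimes\C^{\mathcal I}\cong(\C^2\otimes\C^2)\otimes(\C^D\otimes\C^D)$ define the integer matrix
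\[
M=D\,(I+S_2+\Omega_2)\otimes I-S_2\otimes\Omega_D-\Omega_2\otimes S_D .
\]
Write $M_{aa'}$, $a,a'\in\mathcal I$, for its blocks with respect to the first factor $\C^{\mathcal I}$. We identify $n\times n$ matrices with vectors in $\C^n\otimes\C^n$, and let $\varepsilon=|01\rangle-|10\rangle$.

\begin{lemma}
\label{lem:core}
\begin{enumerate}
\item[a)] $M\ge0$ and $M_{aa'}=M_{a'a}$. Also $\langle\varepsilon\otimes Z,M(\varepsilon\otimes Z)\rangle=2|\tr Z|^2$ for every $Z\in\C^{D\times D}$.
\item[b)] On a neighborhood of $0\in\R^{\mathcal I}$ there is an analytic semialgebraic family of real matrices $O_\vartheta$ with $2D$ columns such that $O_\vartheta^\top O_\vartheta=I$ and $O_\vartheta^\top\partial_aO_\vartheta=0$. The blocks $M^\vartheta_{aa'}=4\,\partial_aO_\vartheta^\top\partial_{a'}O_\vartheta$ satisfy $M^\vartheta_{aa'}=M^\vartheta_{a'a}$, and $M^0=M$.
\item[c)] Let $c_b$, $b\in\mathcal I$, be the annihilation operators of $2D$ thermal modes, and put
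\[
h^\vartheta_{\mathrm{core}}(v)=\sum_{a,a',b,b'}(M^\vartheta_{aa'})_{bb'}\langle c_bv_a,c_{b'}v_{a'}\rangle .
\]
Then $h^\vartheta_{\mathrm{core}}(v)+(\tr M^\vartheta)\sum_a\|v_a\|^2$ is realizable.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Transposing the first factor exchanges $S_n$ and $\Omega_n$, so it fixes $M$. Since $S_2\varepsilon=-\varepsilon$ and $\Omega_2\varepsilon=0$, we have $M(\varepsilon\otimes Z)=\varepsilon\otimes\Omega_DZ$. This gives the formula. On the orthogonal complement of these vectors $S_2=I$, and there
\[
M=I\otimes(2DI-\Omega_D)+\Omega_2\otimes(DI-S_D)\ge0 .
\]

b) By Gaussian elimination and the four-square theorem, there are rational matrices $R_a$ with $M_{aa'}=R_a^\top R_{a'}$. Let $E_1,\ldots,E_n$ be real orthogonal projections that form a basis of the real symmetric $2D\times2D$ matrices. Define real quadratic forms $\mu_e$ by
\[
\tfrac14\sum_{a,a'}\vartheta_a\vartheta_{a'}M_{aa'}=\sum_{e=1}^n\mu_e(\vartheta)E_e .
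\]
Where all $|\mu_e|<1/n$, let $O_\vartheta$ be the vertical stack of the blocks
\[
\Big(I-\frac1n\sum_eE_e\Big)^{1/2},\qquad\frac12\sum_a\vartheta_aR_a,\qquad\Big(\frac1n-\mu_e(\vartheta)\Big)^{1/2}E_e\quad(e=1,\ldots,n).
\]
Then $O_\vartheta^\top O_\vartheta=I$. Because $M_{aa'}=M_{a'a}$,
\[
O_\vartheta^\top\partial_aO_\vartheta=\tfrac14\sum_{a'}\vartheta_{a'}M_{a'a}-\tfrac12\sum_e\partial_a\mu_e\,E_e=0 .
\]
Differentiating again gives $M^\vartheta_{a'a}=-4O_\vartheta^\top\partial_{a'}\partial_aO_\vartheta$, which is symmetric in $a,a'$. At $\vartheta=0$ only the second block has a nonzero derivative, so $M^0=M$.

c) We have $\langle c_bv,c_{b'}v'\rangle=\langle c_{b'}^\dag v,c_b^\dag v'\rangle-\delta_{bb'}\langle v,v'\rangle$. Let $J$ be the heterodyne isometry $Jv(\omega)=\pi^{-D}\langle\omega|v\rangle$, where $|\omega\rangle$, $\omega\in\C^{\mathcal I}$, are the coherent states of these modes. It turns $c_b^\dag$ into multiplication by $\bar\omega_b$. The form in c) therefore equals
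\[
\int\sum_{a,a'}\Big(\omega^\dag M^\vartheta_{aa'}\omega+\delta_{aa'}\tr M^\vartheta-\tr M^\vartheta_{aa'}\Big)\langle Jv_a(\omega),Jv_{a'}(\omega)\rangle\,d\omega .
\]
The matrix $[\omega^\dag M^\vartheta_{aa'}\omega]$ is positive semidefinite and symmetric, hence real. The matrix $[\tr M^\vartheta_{aa'}]$ is real and positive semidefinite with trace $\tr M^\vartheta$, so it is at most $(\tr M^\vartheta)I$. Lemma \ref{lem:realizable}b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The models.} Let $\tau$ have mean photon number one in each of the $m$ registers, the $m$ oscillators and the $2D$ core modes. This is $14m+6$ modes, or $132$ for $m=9$. Take one detector for each $a\in\mathcal I$. The detectors have separate slots but act on the \emph{same} registers and oscillators. Introduce one parameter $\theta_j$ for every slot of every detector. Thus $u\in\Sch^p$ consists of the arguments $u^{(a)}$ of the $2D$ detectors.

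Let $\vartheta_a$ be the parameter that belongs to the slot $y_0^{(a)}$. Choose the ball $\Theta$ so that $O_\vartheta$ is analytic on its closure, and choose an integer $\kappa$ with
\begin{equation}
\kappa^2\ge3C_f\sup_\Theta\tr M^\vartheta . \label{eq:kappa}
\end{equation}
Neither choice depends on $k$.

Write the rows of all the detectors as $\sum_j\ell_{rj}u_j$. For each row $r$ add a vacuum mode with momentum quadrature $\hat\pi_r$, and put
\[
H_j=\kappa\sum_r\ell_{rj}\hat\pi_r,\qquad H(\theta)=\sum_j\theta_jH_j,\qquad V^{\mathrm{det}}_\theta v=e^{-iH(\theta)/2}(v\otimes|0\rangle).
\]
The $H_j$ are Hermitian of degree at most two, so the unitary is Gaussian. The commutators $[\ell_{rj},\ell_{r'l}]$ are imaginary scalars, and they vanish for $r=r'$. Hence $Q_j=\frac i4[H(\theta),H_j]$ is a real linear combination of products $\hat\pi_r\hat\pi_{r'}$ with $r\ne r'$. It commutes with $H(\theta)$, so
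\[
2\,\partial_jV_\theta^{\mathrm{det}}v=-i\,e^{-iH(\theta)/2}(H_j+Q_j)(v\otimes|0\rangle).
\]
Acting on $|0\rangle$, the operator $H_j$ creates one photon in the added modes and $Q_j$ creates two. Thus $V^{\mathrm{det}}_\theta$ satisfies the condition in \eqref{eq:flat}, and the two contributions are orthogonal. The matrix $\Phi_{jl}(\theta)=\langle0|Q_jQ_l|0\rangle$ is real and positive semidefinite, and $\Phi(0)=0$.

On the core modes, let $V_\theta^{\mathrm{core}}$ be the second quantization of $O_\vartheta$, a passive Gaussian isometry. Its derivative with respect to $\vartheta_a$ is
\[
\sum_bc^\dag(\partial_aO_\vartheta|b\rangle)\,V_\theta^{\mathrm{core}}\,c_b ,
\]
where $c^\dag(x)$ creates a photon in the output mode $x$. By Lemma \ref{lem:core}b), the vectors $\partial_aO_\vartheta|b\rangle$ are orthogonal to the range of $O_\vartheta$. So $V_\theta^{\mathrm{core}}$ also satisfies the condition in \eqref{eq:flat}, and its form is $h^\vartheta_{\mathrm{core}}$.

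Define $\rho_\theta^{(k)}$ by \eqref{eq:flat} with $V_\theta=V_\theta^{\mathrm{det}}\otimes V_\theta^{\mathrm{core}}$. Then
\begin{equation}
h_\theta(u)=\kappa^2\sum_{a\in\mathcal I}h_{\mathrm{det}}(u^{(a)})+\sum_{j,l}\Phi_{jl}(\theta)\langle u_j,u_l\rangle+h^\vartheta_{\mathrm{core}}\big((y_0^{(a)})_{a}\big). \label{eq:total}
\end{equation}

\emph{Proof of i).} Equation \eqref{eq:flat} gives $L_{j,++}=0$. Each term of \eqref{eq:total} has the symmetry \eqref{eq:pcc}, because the coefficients within a row commute, $\Phi$ is symmetric, and $M^\vartheta_{aa'}=M^\vartheta_{a'a}$.

Suppose that $x^\top Fx=0$ for some $x\in\R^p$. Since $\tau$ is faithful, every row becomes the zero operator when the numbers $x_j$ are put in the slots. The rows $y_{\beta+e_1}-\hat t_1y_\beta$ force $y_\beta=0$ for $|\beta|<3d$. The other rows then force the remaining slots to vanish. So $x=0$, and $F>0$.

\emph{Proof of ii).} For the output modes of the core, choose an orthonormal basis that contains the columns of $O_0$ and the coordinate vectors of the second block of $O_\vartheta$. Denote the corresponding annihilation operators by $c_b$ and $c_r'$. In this basis $\rho_0^{(k)}=\tau\otimes|0\rangle\langle0|$.

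At $\theta=0$ the detectors contribute $\kappa\sum_r\ell_{rj}\hat x_r$ to $L_j$, where $\hat x_r$ is the position quadrature conjugate to $\hat\pi_r$. The core adds $\sum_{r,b}(R_a)_{rb}(c_r'^\dag c_b+c_b^\dag c_r')$ to the SLD of $\vartheta_a$. All coefficients are rational, and $k$ enters only through $\hat t_0=kI$ in \eqref{eq:rows1}.

\emph{Proof of iii).} In \eqref{eq:total}, move $\kappa^2C_f^{-1}\sum_a\|y_0^{(a)}\|^2$ from the first term to the last. The first term remains realizable by \eqref{eq:surplus}. The last becomes realizable by Lemma \ref{lem:core}c) and \eqref{eq:kappa}. The middle term is realizable by Lemma \ref{lem:realizable}b). Now apply Lemma \ref{lem:realizable}c).

\emph{Proof of iv).} Let $n=(k,n_1,\ldots,n_m)\in\N^{m+1}$ be a zero of $f$, and let $\chi=|n_1,\ldots,n_m\rangle$ be the corresponding number state of the oscillators. Assign an oscillator vector $\chi_j$ to each slot $j$ of a detector by
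\[
y_\beta=n^\beta\chi,\qquad\xi_\alpha=\hat q_\alpha z,\qquad\zeta_\alpha=\hat q_\alpha^2z,\qquad\eta_\alpha=\hat p_\alpha z,
\]
where $z=y[\Lambda^d]=\Lambda(n)^d\chi$. With $\hat t$ replaced by $n$, all rows \eqref{eq:rows1} and \eqref{eq:rows2} vanish on this assignment. The $\chi_j$ span a space $\mathcal X$ of dimension at most $3m+1$.

Let $\phi_\sigma$ be a unit Gaussian wave function of the registers with $\|(\hat t_\alpha-n_\alpha)\phi_\sigma\|=\sigma$ for $\alpha=1,\ldots,m$. For $Z\in\C^{D\times D}$ define $u(Z)\in\Sch^p$ by
\[
u_j^{(a)}(Z)=\phi_\sigma\otimes\chi_j\otimes\sum_{b\in\mathcal I}(\varepsilon\otimes Z)_{ab}\,c_b^\dag|0\rangle .
\]
Every row has norm $O(\sigma)\|Z\|_2$ on $u(Z)$. Also $c_by_0^{(a)}=(\varepsilon\otimes Z)_{ab}\,\phi_\sigma\otimes\chi\otimes|0\rangle$. By \eqref{eq:total} and Lemma \ref{lem:core}a),
\begin{equation}
h_0(u(Z))=2|\tr Z|^2+O(\sigma^2)\|Z\|_2^2, \label{eq:trace}
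\end{equation}
with a constant independent of $\sigma$ and $Z$.

Identify the one-photon space of the core with $\C^2\otimes\C^D$. All components of $u(Z)$ lie in the finite-dimensional space $\mathcal W_\sigma=\phi_\sigma\otimes\mathcal X\otimes\C^2\otimes\C^D$. Suppose that, at $\theta=0$, the form $G$ has a decomposition \eqref{eq:sep} on $\mathcal W_\sigma$, and set $u_0=0$. For each $\omega$ we can write
\[
\sum_{j=1}^px_{\omega j}u_j(Z)=\phi_\sigma\otimes\sum_{g,g'=1}^DZ_{gg'}\,\gamma_g\otimes|g'\rangle,\qquad w_\omega=\phi_\sigma\otimes\sum_{g'=1}^D\gamma'_{g'}\otimes|g'\rangle,
\]
with vectors $\gamma_g,\gamma'_{g'}\in\mathcal X\otimes\C^2$ that do not depend on $Z$. The matrix $\Xi_\omega$ with entries $(\Xi_\omega)_{g'g}=\langle\gamma'_{g'},\gamma_g\rangle$ has rank at most $2(3m+1)=D-1$, and
\[
h_0(u(Z))=\sum_\omega|\tr(\Xi_\omega Z)|^2 .
\]
Summing over the $D^2$ matrix units $Z$ and using \eqref{eq:trace} gives $\sum_\omega\|\Xi_\omega\|_2^2=2D+O(\sigma^2)$. Now take $Z=I$, and use $|\tr\,\Xi|^2\le\mathrm{rank}(\Xi)\|\Xi\|_2^2$. We obtain
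\[
2D^2+O(\sigma^2)=\sum_\omega|\tr\,\Xi_\omega|^2\le2D(D-1)+O(\sigma^2),
\]
which is false for small $\sigma$.

Fix such a $\sigma$. Then $G$ is not separable on $\mathcal W_\sigma$ at $\theta=0$. The same holds for $\theta$ near $0$, because \eqref{eq:total} is continuous in $\theta$ and the separable forms are a closed set. Theorem \ref{thm:criterion} and the observation following it give iv).

\emph{Proof of v).} The form of the $K$-copy model is the sum of $K$ copies of \eqref{eq:total}. They have the same slots and act on different modes. Group the copies into $\lfloor K/2\rfloor$ disjoint pairs, and mark the two members of a pair by one and two primes. For each detector and for $\alpha=1$, the parallelogram law gives
\begin{multline*}
\|\xi-\hat q'z\|^2+\|\xi-\hat q''z\|^2+\|\eta-\hat p'z\|^2+\|\eta-\hat p''z\|^2\\
=2\big\|\xi-\tfrac12(\hat q'+\hat q'')z\big\|^2+2\big\|\eta-\tfrac12(\hat p'+\hat p'')z\big\|^2+\langle z,(4\hat N_-+2)z\rangle .
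\end{multline*}
Here $\hat N_-$ is the number operator of the mode with quadratures $(\hat q'-\hat q'')/\sqrt2$ and $(\hat p'-\hat p'')/\sqrt2$. The right side is a realizable form plus $\|z\|^2$. By \eqref{eq:arith1}, the sum of $\|z\|^2$ and the squared rows \eqref{eq:rows1} of one member is a realizable form plus $C_f^{-1}\|y_0\|^2$. The unused squared rows are realizable individually.

Each pair thus provides $\kappa^2C_f^{-1}\sum_a\|y_0^{(a)}\|^2$. Since $K\le3\lfloor K/2\rfloor$, \eqref{eq:kappa} and Lemma \ref{lem:core}c) show that the total makes all $K$ core terms realizable. Lemma \ref{lem:realizable}c) completes the proof.
\end{proof}

Call the list of entries of the mean, the covariance matrix and their derivatives up to a given finite order a \emph{jet} of a Gaussian model.

\begin{corollary}
\label{cor:main}
There are fixed numbers of modes and parameters for which the following hold.
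\begin{enumerate}
\item[a)] No algorithm accepts all exactly saturable Gaussian instances with rational data and rejects all those that are not weakly saturable. This remains true if partial commutativity and exact saturability with two copies are promised.
\item[b)] The set of Gaussian instances with algebraic data that are not weakly saturable is recursively enumerable and many-one complete.
\item[c)] There is no semialgebraic set $\mathcal J$ of jets, of any order, such that all real-analytic Gaussian models satisfy
\[
\text{exactly saturable at }\theta\ \Longrightarrow\ \text{the jet at $\theta$ lies in }\mathcal J\ \Longrightarrow\ \text{weakly saturable at }\theta .
\]
The same is true if each of the three statements is replaced by its version ``for all $\theta\in\Theta$''.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\mathsf A$ the halting set. This gives a) and the hardness in b). For any instance, the matrix of $G$ on $\mathcal D_N$ has computable algebraic entries. The number of terms in \eqref{eq:sep} can be bounded in advance, so separability on $\mathcal D_N$ is decidable by Tarski's theorem. By Theorem \ref{thm:criterion}, testing $N=1,2,\ldots$ finds a failure exactly when the QCRB is not weakly saturable. This proves b).

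For c), note that the construction makes sense for all real $k$. Three successive commutators with $H(\theta)$ annihilate every quadrature, so the moments of the detector part are polynomials in $(\theta,k)$. Those of the core are semialgebraic in $\theta$. The jets are therefore semialgebraic functions of $(\theta,k)$. Hence the set of real $k$ for which the jet lies in $\mathcal J$ at $\theta=0$, or at all $\theta\in\Theta$, is a finite union of points and intervals. Its intersection with $\N$ is finite or cofinite. By iii) and iv) this intersection would be $\N\setminus\mathsf A$, which is neither.
\end{proof}

In finite dimension, Theorem \ref{thm:criterion} has only finitely many conditions, so weak saturability is semialgebraic and decidable. A Gaussian model is also specified by finitely many numbers, but the obstruction to saturation can lie at arbitrarily high photon number. Indeed, by Corollary \ref{cor:main}, no computable function of the instance bounds the first $N$ at which the test fails.

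The SLDs in the proof contain products of a thermal quadrature with a quadrature of a vacuum mode. Such terms cannot be avoided, as the next result shows. Its hypothesis covers faithful states, pure states and displacement models.

\begin{proposition}
\label{prop:uncoupled}
Suppose that, in normal form, the SLDs of a Gaussian model contain no product of a thermal quadrature with a quadrature of a vacuum mode. Then partial commutativity, weak saturability and exact saturability are equivalent.
\end{proposition}

\begin{proof}
A decomposition \eqref{eq:sep} implies \eqref{eq:pcc} on $\mathcal W$. So it suffices to show that partial commutativity implies exact saturability. By hypothesis,
\[
L_j(v\otimes|0\rangle)=A_jv\otimes|0\rangle+v\otimes\phi_j ,
\]
where $A_j$ is Hermitian of degree at most two and $\phi_j\perp|0\rangle$. On $p$ auxiliary vacuum modes, choose real linear combinations $B_j$ of quadratures with $\langle0|B_jB_l|0\rangle=\langle\phi_j,\phi_l\rangle$.

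Condition \eqref{eq:pcc} says that the polynomials $X_j=A_j+B_j$ commute. They are generators of the extended metaplectic representation \cite{Folland89}, so the unitary groups they generate also commute. Lemma \ref{lem:dilation} now applies with $X_0=I$ and $Tv=v\otimes|0\rangle$.
\end{proof}

Polynomial criteria already fail for models much smaller than those needed to encode the halting set.

\begin{example}
Carry out the construction with $m=1$ and $f(t_0,t_1)=t_0-2t_1$. Then $d=1$ and $D=9$, and each of the $18$ detectors has $13$ slots. We obtain Gaussian models with $20$ thermal modes and $234$ parameters, whose SLDs at the origin are affine in $k$. For odd $k$, a single-copy measurement attains the QCRB at every parameter value. For even $k$, single-copy measurements cannot approach it at the origin, although a two-copy measurement attains it. No semialgebraic condition can alternate infinitely often along a line.
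\end{example}

\section{Conclusion}
\label{sec:conclu}

For Gaussian states with both thermal and pure modes, single-copy saturability of the multiparameter QCRB is undecidable, already at a fixed number of modes and parameters. The separability tests of Theorem \ref{thm:criterion} characterize weak saturability, and in general neither an algorithm nor a finite list of polynomial conditions can replace them. Because two copies always suffice for the models constructed here, it is also undecidable whether collective measurements improve on single-copy measurements for a given Gaussian model.

The construction has limitations. The numbers of parameters and vacuum modes are very large, and no lower bound uniform in $k$ is obtained for the gap when $k\in\mathsf A$. The saturating measurements are also not required to be Gaussian. It remains open whether saturability is decidable for Gaussian models with two or three parameters, and whether the undecidability persists for measurements on a fixed number of copies greater than one.

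\end{document}
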